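\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Ws}{W_\star}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}

\title{Which Second Moments Fit in LoRA's Memory?\\ A Tight Memory--Accuracy Trade-off for Adaptive Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-Rank Adaptation (LoRA) stores $O(rd)$ numbers for a $d\times d$ layer, whereas Adam's second moment has $d^2$ entries. AltLoRA fits the gradient and the first moment into the low-rank budget with exact transformation invariance, and leaves the second moment open. We determine how much of the second moment's statistical benefit \emph{any} optimizer can retain with $S$ bits of state. Consider learning a rank-$r$ update under a quadratic loss, where a well-spread set of gradient entries has unit noise and the others have noise up to $K$. After a polynomial burn-in, the optimal squared error from $T$ gradients is
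\[
\Theta\Big(\frac{rd}{T}\min\Big\{\frac{d^2}{S},\,K^2\Big\}\Big)
\]
for all $S$ between LoRA's budget and $d^2$. Thus, in the worst case, no factorization, sketch or realignment of Adam's buffer improves on ignoring it or keeping $S$ entries at a time. At LoRA's budget the loss is a factor $d/r$, up to the word length. Kronecker second moments, as used by Shampoo and K-FAC, behave in the opposite way. Although they also have order $d^2$ parameters, two additional low-rank factors suffice to attain the error of the optimal dense weighting, including its constant. All our upper bounds use alternating projections and are exactly transformation invariant.
\end{abstract}

\section{Introduction}

LoRA \cite{lora} fine-tunes a pretrained layer by adding a product $BA$ with $B\in\R^{d\times r}$, $A\in\R^{r\times d}$ and $r\ll d$. The memory saving survives only if the optimizer state is also small. Running Adam \cite{adam} on the factors keeps it small, but the result depends on the factorization, and the noise levels of the individual weights are never measured. LoRA-Pro \cite{lorapro} keeps its moments in the weight space and pays for $d^2$ numbers.

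Yu, Wang, Chen and Xue \cite{altlora} showed that the first moment can be handled within LoRA's budget. Their method, AltLoRA, projects the gradient alternately onto the two low-rank subspaces and realigns the momentum when they move. It is exactly transformation invariant. Their extension with a second moment, AltLoRA+, is not, and they leave the proper low-rank treatment of the second moment as an open problem. Several designs are now available \cite{rite,loft,rotated,psi}.

Invariance alone cannot decide whether such a design succeeds, because any optimizer becomes invariant if the factors are first put in a canonical form. A second moment is useful because it tells the optimizer which parts of the gradient are reliable. We therefore ask: \emph{can an optimizer with LoRA's memory learn a low-rank update as accurately as one that keeps the dense second moment?}

The answer is no for Adam's entrywise second moment and yes for the Kronecker second moment of \cite{kfac,shampoo}, as Table~\ref{tab} shows. To our knowledge, this is the first lower bound on second-moment compression that holds for all algorithms.

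\begin{table}[h]
\centering\small
\caption{Squared error after $T$ gradients. LoRA's budget is $\Theta(rd\log T)$ bits.}\label{tab}
\begin{tabular}{llll}
\toprule
\textbf{Gradient noise}&\textbf{State}&\textbf{Error}&\textbf{Result}\\
\midrule
Entrywise&$d^2$ bits&$\Theta(rd/T)$&Corollary~\ref{cor}\\
Entrywise&$S$ bits&$\Theta\big(\frac{rd}{T}\min\{d^2/S,K^2\}\big)$&Corollary~\ref{cor}\\
Entrywise, $K^2\ge d/r$&LoRA's budget&$\Theta\big(d^2/(T\log T)\big)$&Corollary~\ref{cor}\\
Entrywise and symmetric&LoRA's budget&$O(rd/T)$&Theorem~\ref{thm:upper}\\
Kronecker&LoRA's budget&that of the optimal dense weighting&Theorem~\ref{thm:kron}\\
\bottomrule
\end{tabular}
\end{table}

The contributions are the following.
\begin{itemize}
\item We prove that an optimizer with $S$ bits loses a factor $\min\{d^2/S,K^2\}$ against a dense Adam buffer. It may read every gradient in full and use unlimited computation. If $K$ is large, it may even read many gradients at once.
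\item We match this bound up to an absolute constant. The loss vanishes if the variances are supplied or if the noise is exactly symmetric. It is therefore the cost of remembering the second moment, and not that of storing the adapter or a first moment.
\item For Kronecker noise we give an exactly invariant second-moment mechanism that uses $O(rd)$ numbers and loses nothing to first order.
\end{itemize}

\section{Preliminary}\label{sec:prelim}

\textbf{Fine-tuning model.} We absorb the pretrained weight and the scaling factor. The target update is $\Ws=U\Sigma V^\top\in\R^{d\times d}$. It has rank $r$, and its nonzero singular values lie in $[1,3]$. At step $t$ the loss is $\frac12\|W-Y_t\|_F^2$, with gradient
\begin{equation}\label{eq:model}
G_t(W)=W-Y_t,\qquad Y_t=\Ws+\Xi_t .
\end{equation}
The matrices $\Xi_t$ are independent copies of $\Xi$, where $\E\Xi=0$ and $\E\Xi_{ij}^4\le K^4$. We assume $K\ge16$ throughout. This is least-squares fine-tuning of an embedding layer on minibatches containing each token once. The excess loss is $\frac12\|W-\Ws\|_F^2$. The Hessian is the identity, so only the noise calls for adaptivity.

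Let $\cT=\{UX+X'V^\top\}$ be the tangent space to the rank-$r$ matrices at $\Ws$. Its dimension is at most $2rd$. We write $\Pi$ for the orthogonal projection onto it.

\begin{definition}[Noise classes]\label{def:class}
An instance belongs to the \emph{entrywise class} $\cD$ if the entries of $\Xi$ are independent and the \emph{quiet set} $\Omega=\{(i,j):\E\Xi_{ij}^2\le1\}$ satisfies
\begin{equation}\label{eq:spread}
\sum_{(i,j)\in\Omega}X_{ij}^2\ge\tfrac1{25}\|X\|_F^2\qquad\text{for all }X\in\cT .
\end{equation}
It belongs to the \emph{Kronecker class} $\cK$ if $\E\,\Xi_{ij}\Xi_{i'j'}=L_{ii'}R_{jj'}$ for some $L,R\succeq I$.
\end{definition}

Condition \eqref{eq:spread} says that the quiet entries carry a constant share of every first-order change of the adapter. Optimizers know $d,r,K,T$, but not $\Omega$, $L$ or $R$.

\begin{definition}[$S$-bit optimizer]\label{def:opt}
An $S$-bit optimizer has states $M_t\in\{0,1\}^S$, with $M_0$ fixed. It updates $M_t=\varphi_t(M_{t-1},Y_t)$ and outputs a function $\widehat W$ of its last state. The maps are arbitrary measurable functions and may depend on a free random seed. An optimizer with \emph{window} $b$, where $b$ divides $T$, receives the next $b$ matrices $Y_t$ at each update.
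\end{definition}

Knowing $Y_t$ amounts to knowing the stochastic gradient at every point. Only what is carried between updates is charged, namely the trainable parameters and the buffers. AltLoRA and AltLoRA+ with $w$-bit numbers have $S=O(rdw)$.

\textbf{Notation.} The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm and $\odot$ for the entrywise product. Matrix-valued $O(\cdot)$ terms are measured in Frobenius norm. The map $\clip_a$ truncates entries to $[-a,a]$. Logarithms are natural.

\section{Methodology}\label{sec:method}

\subsection{Alternating Projections with Test Factors}

Let $\widehat G$ be a gradient estimate at $W=BA$. Given \emph{test factors} $\tilde B\in\R^{d\times r}$ and $\tilde A\in\R^{r\times d}$, we update $B$ and then $A$:
\begin{equation}\label{eq:step}
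B^+=B-\widehat G\tilde A^\top(A\tilde A^\top)^{-1},\qquad
A^+=A-(\tilde B^\top B^+)^{-1}\tilde B^\top\big(\widehat G+(B^+-B)A\big).
\end{equation}
The last bracket corrects the gradient for the first half step. With $\tilde A=A$ and $\tilde B=B^+$, these are AltLoRA's steps with unit learning rate and no momentum. We choose both test factors in advance. Then \eqref{eq:step} needs only $\widehat G\tilde A^\top$ and $\tilde B^\top\widehat G$, which can be accumulated in one pass.

\begin{lemma}\label{lem:lin}
Let $E=BA-\widehat G-\Ws$. Suppose that $A\tilde A^\top$ is invertible, that
\[
P=\tilde B(U^\top\tilde B)^{-1}\quad\text{and}\quad Q=\tilde A^\top(V^\top\tilde A^\top)^{-1}
\]
exist and have norm at most $\kappa$, and that $\kappa^2\|E\|_F\le\frac12$. Then \eqref{eq:step} is well defined and
\[
B^+A^+-\Ws=\Pi_{P,Q}E+O(\kappa^4\|E\|_F^2),\qquad \Pi_{P,Q}E:=E-(I-UP^\top)E(I-QV^\top).
\]
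\end{lemma}

The test factors thus select an oblique projection onto $\cT$, and $\Pi_{U,V}=\Pi$. To reach the region where the lemma applies, we use a \emph{warm start}. From the standard initialization, $B=0$ and $A$ standard Gaussian, take one AltLoRA step on $B$ and one on $A$. Each has unit learning rate and averages $n$ fresh gradients.

\begin{lemma}\label{lem:warm}
Let $\delta\in(0,1)$ and $n\ge(dK/\delta)^C$. With probability at least $1-\delta$, the warm start gives $\|BA-\Ws\|_F\le Cd^2K\delta^{-3}n^{-1/2}$.
\end{lemma}

\subsection{Second-Moment Design under a Memory Budget}\label{sec:design}

\textbf{Entrywise second moments.} Here $\tilde B=B$ and $\tilde A=A$, and the gradient is weighted before it is projected. The point $W$ stays fixed during a round. Let $\hat v_{ij}$ be the average of $G_{ij}^2$ over $n_0$ gradients that are used for nothing else. With $n$ further gradients, we form $\widehat G$ by one of four rules.
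\begin{enumerate}
\item[(P)] \emph{Plain.} Average the gradients.
\item[(A)] \emph{Adam weights.} Multiply the average entrywise by $\min\{1,\hat v_{ij}^{-1/2}\}$.
\item[(B)] \emph{Blockwise.} Split the entries into $q\le4d^2/S$ blocks of size at most $S/2$, and treat the blocks in turn. For the current block, store the bits $\mathbf 1\{\hat v_{ij}\le2\}$, computing at most $d$ of the $\hat v_{ij}$ at a time. On this block, $\widehat G$ is the stored bit times the average of $\lfloor n/q\rfloor$ fresh gradients.
\item[(C)] \emph{Clipping.} Average the matrices $\clip_2(G_t)$.
\end{enumerate}

\textbf{Kronecker second moments.} The natural weighted version of AltLoRA's approximation problem is $\min_X\|L^{-1/2}(XA-\widehat G)R^{-1/2}\|_F$. Its solution is the $B$-step in \eqref{eq:step} with $\tilde A=AR^{-1}$, and $L$ cancels. Similarly, the $A$-step needs only $L^{-1}B$. So neither $L$ nor $R$ has to be stored. Starting from zero, we track the two products, up to irrelevant scalars, by
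\begin{equation}\label{eq:dual}
\tilde B\leftarrow\tilde B-\gamma\,(G_tG_t^\top\tilde B-B),\qquad
\tilde A\leftarrow\tilde A-\gamma\,(\tilde AG_t^\top G_t-A).
\end{equation}

\begin{algorithm}[H]
\caption{Alternating projections with a second moment}\label{alg}
Run the warm start\;
\For{each round}{
\eIf{the noise is entrywise}{
Set $(\tilde B,\tilde A)=(B,A)$ and define $\widehat G$ by (P), (A), (B) or (C)\;}{
Compute $(\tilde B,\tilde A)$ by \eqref{eq:dual} and define $\widehat G$ by (P) on fresh gradients\;}
Accumulate $\widehat G\tilde A^\top$ and $\tilde B^\top\widehat G$, and apply \eqref{eq:step}\;}
\Return $\widehat W=BA$\;
\end{algorithm}

\textbf{Time and space complexity.} Processing a gradient takes entrywise operations and a constant number of products with $d\times r$ matrices. The algorithm reads more of the current gradient than the two LoRA gradients, but it never stores a gradient. Its state has $O(rd)$ numbers, plus the buffer of (A) or the bits of (B). Appendix~\ref{app:bits} shows that $O(\log T)$ bits per number suffice. The batch sizes are given in the proofs.

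\section{Theoretical Analysis}\label{sec:theory}

\subsection{Transformation Invariance}

An optimizer is transformation invariant \cite{rite,altlora} if its updates of $BA$ do not depend on the factorization. Any two factorizations of a rank-$r$ product have the form $(B,A)$ and $(B\Phi,\Phi^{-1}A)$ with $\Phi$ invertible.

\begin{theorem}\label{thm:inv}
If a round of Algorithm~\ref{alg} maps $(B,A)$ to $(B^+,A^+)$, then on the same data it maps $(B\Phi,\Phi^{-1}A)$ to $(B^+\Phi,\Phi^{-1}A^+)$. Hence every variant is exactly transformation invariant.
\end{theorem}

\subsection{Adam's Second Moment Cannot Be Compressed}

The main result applies to all optimizers, invariant or not, and to every horizon.

\begin{theorem}\label{thm:lower}
Let $d\ge C$, $1\le r\le cd/\log d$, $1\le S\le d^2$ and $T\ge1$. For every $S$-bit optimizer there is an instance in $\cD$ on which, with probability at least $0.8$,
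\begin{equation}\label{eq:lower}
\|\widehat W-\Ws\|_F^2\ \ge\ c\min\Big\{1,\ \frac{rd}{T}\min\Big\{\frac{d^2}{S},K^2\Big\}\Big\}.
\end{equation}
The same holds for optimizers with window $b$, provided that $K\ge16\,b\,d^2/S$.
\end{theorem}

The bound does not come from the size of the answer. If $\Omega$ were known, $2rd$ linear statistics of each gradient would suffice. The obstacle is the following. In the hard instance, a loud entry sometimes emits a large burst and otherwise looks like a quiet entry. Between bursts its mean is biased, and the bursts restore the correct mean. The biases are chosen so that the signal cancels among the entries that currently look quiet. To use such an entry, the optimizer must relate it to what the same entry did at another time. The noise pattern acts as a key with $d^2$ coordinates, and we prove that $S$ bits of state recover the information of only $O(S)$ entries per gradient.

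\subsection{Convergence Analysis}

\begin{theorem}\label{thm:upper}
Let $T\ge(dK)^C$. On every instance in $\cD$, Algorithm~\ref{alg} uses at most $T$ gradients and returns $\|\widehat W-\Ws\|_F^2\le C\tau\,rd/T$ with probability at least $0.9$, where:
\begin{center}
\begin{tabular}{llll}
\toprule
Rule&$\tau$&Bits of state&Condition\\
\midrule
\textup{(P)}&$K^2$&$O(rd\log T)$&none\\
\textup{(A)}&$2$&$O(d^2\log T)$&none\\
\textup{(B)}&$20d^2/S$&$S$&$Crd\log T\le S\le d^2$\\
\textup{(C)}&$4$&$O(rd\log T)$&each $\Xi_{ij}$ is symmetric\\
\bottomrule
\end{tabular}
\end{center}
If $\Omega$ is supplied as read-only input, then the weights $\mathbf 1_\Omega$ give $\tau=1$ with $O(rd\log T)$ bits.
\end{theorem}

Let $\mathcal E(T,S)$ be the infimum of the squared errors that an $S$-bit optimizer can guarantee on all of $\cD$ with probability $0.9$. Theorem~\ref{thm:lower} and the better of rules (P) and (B) determine it.

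\begin{corollary}\label{cor}
For $T\ge(dK)^C$ and $Crd\log T\le S\le d^2$,
\[
\mathcal E(T,S)=\Theta\Big(\frac{rd}{T}\min\Big\{\frac{d^2}{S},K^2\Big\}\Big).
\]
\end{corollary}

Memory beyond the adapter therefore changes the error by at most a constant factor until $S$ reaches $d^2/K^2$. From there on, the error is inversely proportional to $S$. At LoRA's budget and $K^2\ge d/r$, the error is of order $d^2/(T\log T)$ \emph{for every rank}. Up to the word length, this is the cost of estimating a dense matrix under unit noise.

For Kronecker noise, define
\[
P_\star=L^{-1}U(U^\top L^{-1}U)^{-1},\qquad Q_\star=R^{-1}V(V^\top R^{-1}V)^{-1},\qquad \Pi_\star=\Pi_{P_\star,Q_\star}.
\]
The map $\Pi_\star$ is the orthogonal projection onto $\cT$ for the inner product $\langle X,L^{-1}X'R^{-1}\rangle$. If $\bar\Xi$ is the average noise, then $\Pi_\star\bar\Xi$ is the error of generalized least squares with $L$, $R$ and $\cT$ known. For Gaussian noise, its covariance is the Cram\'er--Rao bound.

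\begin{theorem}\label{thm:kron}
Let $\varepsilon\in(0,\frac12)$ and $T\ge(dK/\varepsilon)^C$. On every instance in $\cK$, Algorithm~\ref{alg} uses $T$ gradients and $O(rd\log T)$ bits, and with probability at least $1-\varepsilon$,
\[
\|\widehat W-\Ws-\Pi_\star\bar\Xi\|_F\le\varepsilon/\sqrt T .
\]
Here $\bar\Xi$ averages the last $n\ge(1-\varepsilon)T$ noise matrices. Moreover,
\begin{equation}\label{eq:cr}
n\,\E\|\Pi_\star\bar\Xi\|_F^2=\ell_U\tr R+\ell_V\tr L-\ell_U\ell_V,
\end{equation}
where $\ell_U=\tr\big[(U^\top L^{-1}U)^{-1}\big]$ and $\ell_V=\tr\big[(V^\top R^{-1}V)^{-1}\big]$.
\end{theorem}

The unweighted projection $\Pi$ gives \eqref{eq:cr} with $\tr(U^\top LU)$ and $\tr(V^\top RV)$ in place of $\ell_U$ and $\ell_V$. The two test factors thus replace arithmetic means of noise levels by harmonic means. The gain can be of the order of the condition numbers of $L$ and $R$.

\section{Conclusion}

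Exact transformation invariance is compatible with both kinds of second moment, but only the Kronecker kind fits in LoRA's memory. An alternating step needs a Kronecker covariance only through its inverse applied to $r$ vectors. An entrywise covariance weights every row differently, and the trade-off of Corollary~\ref{cor} cannot be avoided.

The results have three limits. The upper bounds concern a quadratic loss and require a polynomial burn-in that we have not optimized. The lower bound is a worst-case statement over noise laws, and rule (C) shows that it requires some asymmetry. Finally, $S$ includes the trainable parameters, so the lower bound does not restrict methods that train a dense weight matrix.

\appendix

\section{Related Work}

\textbf{Second moments in LoRA.} Adam on the factors is equivariant only under signed permutations \cite{atlas}. LoRA-RITE \cite{rite} uses $r\times r$ preconditioners to obtain invariance. LoFT \cite{loft} combines alternating updates with recalibrated moments, and \cite{rotated} normalizes in a rotated basis on the fixed-rank manifold. The closest method to our Kronecker variant is \cite{psi}, which uses alternating projections in a Kronecker metric estimated by diagonal and low-rank statistics. Theorem~\ref{thm:kron} assumes no such structure on $L$ or $R$.

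\textbf{Compressed optimizer states.} Adafactor \cite{adafactor} factorizes the second moment. The analysis in \cite{lorapre} assumes that the relevant statistics are nearly low rank. Theorem~\ref{thm:lower} shows that, in our model, some assumption beyond entrywise moment bounds is necessary. Rule (B) follows the block-cycling idea of BAdam \cite{badam}, and rule (C) uses Huber's score \cite{huber}.

\textbf{Memory lower bounds.} Memory is known to affect sample or query complexity in sparse and planted problems \cite{shamir,dh,ghps}, in high-accuracy regression \cite{ssv} and in nonsmooth convex optimization \cite{mssv,mns}. Our objective is perfectly conditioned, and the memory is needed only for a nuisance parameter of the noise. For $\lambda=\cN(0,I)$, Lemma~\ref{lem:key} is a strong data-processing bound of the kind used in distributed estimation \cite{bgmnw,bho}. We need it for general $\lambda$, because the optimizer has already learned something about the key.

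\textbf{Algorithmic ingredients.} Formula \eqref{eq:nys} below is the generalized Nystr\"om approximation \cite{nystrom}. Applying an inverse covariance by a stochastic recursion, as in \eqref{eq:dual}, is a device also used in \cite{lissa,genoja}. Refining a rough estimate by one efficient step is the classical one-step principle of Le Cam.

\section{Proofs for Section~\ref{sec:method}}

\subsection{Proof of Lemma~\ref{lem:lin}}

Put $Z=BA-\widehat G=\Ws+E$ and $F=P^\top EQ$. Since $U^\top P=V^\top Q=I$, we have $\kappa\ge1$ and $P^\top ZQ=\Sigma+F$, with $\|F\|_F\le\frac12$. So $\tilde B^\top Z\tilde A^\top$ is invertible. The steps \eqref{eq:step} read $B^+=Z\tilde A^\top(A\tilde A^\top)^{-1}$ and $A^+=(\tilde B^\top B^+)^{-1}\tilde B^\top Z$. Hence
\begin{equation}\label{eq:nys}
B^+A^+=ZQ(P^\top ZQ)^{-1}P^\top Z=(U\Sigma+EQ)(\Sigma+F)^{-1}(\Sigma V^\top+P^\top E).
\end{equation}
Insert $(\Sigma+F)^{-1}=\Sigma^{-1}-\Sigma^{-1}F\Sigma^{-1}+O(\|F\|_F^2)$. The constant term is $\Ws$. The linear term is $EQV^\top+UP^\top E-UFV^\top=\Pi_{P,Q}E$. All other terms are $O(\kappa^4\|E\|_F^2)$. \qed

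\subsection{Proof of Lemma~\ref{lem:warm}}

Let $A_0$ be the initial factor, and let $\bar Y=\Ws+\bar\Xi$ and $\bar Y'=\Ws+\bar\Xi'$ be the two batch averages. The warm start returns $P_0\bar Y'$, where $P_0$ is the orthogonal projection onto the column space of $\bar YA_0^\top$.

The $r\times r$ matrix $A_0V$ is standard Gaussian, so $\Pr\{\sigma_{\min}(A_0V)\le t/\sqrt r\}\le2.35\,t$ by \cite{sst}. Also $\E\|A_0\|\le2\sqrt d$ and $\E\|\bar\Xi\|_F\le dK/\sqrt n$. By Markov's inequality, with probability at least $1-\delta$,
\[
\|(A_0V)^{-1}\|\le\frac{C\sqrt r}{\delta},\qquad\|A_0\|\le\frac{C\sqrt d}{\delta},\qquad\|\bar\Xi\|_F+\|\bar\Xi'\|_F\le\frac{CdK}{\delta\sqrt n}.
\]
The range of $P_0$ contains the columns of
\[
\bar YA_0^\top(V^\top A_0^\top)^{-1}\Sigma^{-1}=U+O(d^2K\delta^{-3}n^{-1/2}).
\]
For $n$ as stated this matrix has rank $r$, so the step on $A$ is well defined. The claim follows from $\|P_0\bar Y'-\Ws\|_F\le3\|(I-P_0)U\|_F+\|\bar\Xi'\|_F$. \qed

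\section{Proofs for Section~\ref{sec:theory}}

\subsection{Proof of Theorem~\ref{thm:inv}}

The gradients, the weights and $\widehat G$ depend on the factors only through $BA$. The test factors become $(\tilde B\Phi,\Phi^{-1}\tilde A)$. This is immediate for entrywise noise, and follows by induction from \eqref{eq:dual} for Kronecker noise. Consequently $\tilde A^\top(A\tilde A^\top)^{-1}$ is multiplied on the right by $\Phi$, and so is $B^+$. Then $(B^+-B)A$ is unchanged, while $(\tilde B^\top B^+)^{-1}\tilde B^\top$ is multiplied on the left by $\Phi^{-1}$. \qed

\subsection{An Information Bound with a Partly Known Key}

We use three standard facts. Let $\cN_n=\cN(0,I_n)$.
\begin{itemize}
\item \emph{Entropy inequality.} $\E_pf\le\KL(p\|p')+\log\E_{p'}e^f$.
\item \emph{Log-Sobolev inequality} \cite{gross}. For Lipschitz $f$, $\operatorname{Ent}_{\cN_n}(f^2)\le2\,\E_{\cN_n}|\nabla f|^2$, where $\operatorname{Ent}(u)=\E u\log u-\E u\log\E u$.
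\item \emph{Transportation inequality} \cite{talagrand}. Any law $\lambda$ has a coupling $(h,h')$ with $\cN_n$ such that $\E|h-h'|^2\le2\,\KL(\lambda\|\cN_n)$.
\end{itemize}

\begin{lemma}\label{lem:key}
Fix $a>0$ and signs $s\in\{\pm1\}^n$. For $h\in\R^n$ let $p_h=\cN(a\,s\odot\clip_1(h),I_n)$, and let $\nu=\E_{h\sim\cN_n}p_h$. Then $\nu$ does not depend on $s$. If $\varphi$ is a map on $\R^n$ with at most $2^S$ values, then for every law $\lambda$,
\[
\E_{h\sim\lambda}\KL(p_h^\varphi\,\|\,\nu^\varphi)\le2a^2\big(S\log2+\KL(\lambda\|\cN_n)\big),
\]
where the superscript denotes the image law under $\varphi$.
\end{lemma}

\begin{proof}
Under $\cN_n$ the coordinates of $\clip_1(h)$ are independent and symmetric. This gives the first claim.

Let $\mathcal A$ be a level set of $\varphi$ of positive Lebesgue measure, and put $f(h)=p_h(\mathcal A)$. For $g\sim\cN_n$ and $m\in\R^n$,
\[
\nabla_m\log\Pr\{m+g\in\mathcal A\}=\E[g\mid m+g\in\mathcal A]=:x .
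\]
Apply the entropy inequality to the conditional law of $g$ and the function $\langle x,g\rangle$. It gives $|x|^2\le2\log(1/\Pr\{m+g\in\mathcal A\})$. Since $\clip_1$ is $1$-Lipschitz,
\[
|\nabla\log f|^2\le2a^2\log(1/f)\qquad\text{almost everywhere.}
\]
The function $f$ is Lipschitz and bounded away from zero, because the mean of $p_h$ stays in a compact set. The log-Sobolev inequality for $f^{k/2}$, with real $k\in[1,2]$, gives
\[
\operatorname{Ent}(f^k)\le k^2a^2\,\E\big[f^k\log(1/f)\big].
\]
In terms of $\psi(k)=\log\E_{\cN_n}f^k$, this says $k(1+ka^2)\psi'(k)\le\psi(k)$. Hence $\psi(k)(1+ka^2)/k$ is nonincreasing. Comparing $k=2$ with $k=1$ yields
\[
\E_{h\sim\cN_n}p_h(\mathcal A)^2\le\nu(\mathcal A)^{1+1/(1+2a^2)} .
\]
Summing over the level sets and using concavity, we obtain
\begin{equation}\label{eq:chi}
\E_{h\sim\cN_n}\sum_{\mathcal A}\frac{p_h(\mathcal A)^2}{\nu(\mathcal A)}\le\sum_{\mathcal A}\nu(\mathcal A)^{1/(1+2a^2)}\le2^{2a^2S}.
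\end{equation}

For any $h,h'$, the entropy inequality with the function $\log(p_{h'}^\varphi/\nu^\varphi)$ gives
\[
\KL(p_h^\varphi\|\nu^\varphi)\le2\,\KL(p_h^\varphi\|p_{h'}^\varphi)+\log\sum_{\mathcal A}\frac{p_{h'}(\mathcal A)^2}{\nu(\mathcal A)} .
\]
By data processing, the first term is at most $a^2|h-h'|^2$. Average over the coupling from the transportation inequality, and bound the second term by Jensen's inequality and \eqref{eq:chi}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We prove both statements together. For the first, take $b=1$ and $\rho=\frac12$. For the second, take $\rho=S/(2bd^2)$. In both cases $\rho b\le\frac12$ and $2/\rho\le K/4$. Put
\[
\Gamma=3S+\frac{d^2\rho(b-1)}2+\frac{32d^2}{\rho K^2},\qquad\mu^2=\min\Big\{\frac1{d^2},\frac{rd}{100\,T\,\Gamma}\Big\}.
\]
In the first case $\Gamma=3S+64d^2/K^2$, and in the second $\Gamma\le4S$. It therefore suffices to prove an error of at least $\mu^2d^2/8$. We do so for a random instance.

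\medskip\noindent\textbf{Step 1: the target.} Partition $[d]$ into $r$ groups with sizes between $d/(2r)$ and $2d/r$, and let $\pi(j)$ be the group of $j$. Let the columns of $V_0\in\R^{d\times r}$ be the normalized indicators of the groups. Draw $\theta$ uniformly from $\{\pm1\}^{d\times r}$ and set
\[
s_{ij}=\theta_{i,\pi(j)},\qquad W^\circ=2V_0V_0^\top,\qquad\Ws=W^\circ+\mu s .
\]
The rows of $s$ lie in the span of $V_0$, and $\|\mu s\|_F\le1$. So $\Ws$ has rank $r$, with nonzero singular values in $[1,3]$.

\medskip\noindent\textbf{Step 2: the noise.} Independently of $\theta$, draw independent keys $h_e$, one for each entry $e=(i,j)$, with density proportional to
\begin{equation}\label{eq:tilt}
e^{-h^2/2}\big(\mathbf 1\{h\ge1\}+(1-\rho)^{-b}\,\mathbf 1\{h<1\}\big).
\end{equation}
Put $z_e=\clip_1(h_e)$ and $z_e'=(1-(1-\rho)z_e)/\rho\in[1,2/\rho]$. The pair $(\theta,h)$ fixes the instance, as follows. Independently over entries and steps, entry $e$ \emph{bursts} with probability $\rho\,\mathbf 1\{h_e<1\}$, and
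\[
(Y_t-W^\circ)_e\sim\begin{cases}\cN(\mu s_ez_e,\,1)&\text{if it does not burst,}\\ \cN(\mu s_ez_e',\,K^2/16)&\text{if it bursts.}\end{cases}
\]
If $h_e\ge1$, then $z_e=1$ and the noise is $\cN(0,1)$, so $e\in\Omega$. If $h_e<1$, the identity $(1-\rho)z_e+\rho z'_e=1$ shows that the noise is centered. Given the burst indicator, the noise is Gaussian, and both its absolute mean and its standard deviation are at most $K/4$. Hence $\E\Xi_e^4\le K^4$.

We next check \eqref{eq:spread}. Since $(1-\rho)^{-b}\le2$, we have $p:=\Pr\{h_e\ge1\}>0.08$. The rows of $V$ have squared norm at most $2r/d$. The rows of $\Ws$, and hence those of $U=\Ws V\Sigma^{-1}$, have norm at most $2\sqrt{2r/d}+\mu\sqrt d\le4\sqrt{r/d}$. So the projection $x_e\in\cT$ of the matrix unit at $e$ satisfies $\|x_e\|_F^2\le18r/d$.

The matrix Chernoff bound \cite{tropp} concerns a sum of independent positive semidefinite operators of norm at most $\beta$ in dimension $m$, with mean $pI$. It states that the least eigenvalue is below $p/2$ with probability at most $me^{-p/(8\beta)}$. Apply it, given $\theta$, to $\sum_e\mathbf 1\{h_e\ge1\}\,x_e\otimes x_e$ on $\cT$. Then \eqref{eq:spread} fails with probability at most $2rd\,e^{-pd/(144r)}\le0.1$. So the instance lies in $\cD$ with probability at least $0.9$.

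\medskip\noindent\textbf{Step 3: information gained in one update.} Fix the optimizer's seed, and consider the $k$th window. Call an entry \emph{exposed} if it bursts at least once in this window. Let $\mathcal U$ be the set of the other entries. Split the data of the window into two parts:
\begin{itemize}
\item $X\in\R^{\mathcal U}$, where $X_e=b^{-1/2}\sum_t(Y_t-W^\circ)_e$ and the sum runs over the window;
\item $O$, which consists of all burst indicators, all observations of exposed entries, and the deviations of the unexposed observations from their window averages.
\end{itemize}
The state $M_k$ is a function of $(M_{k-1},O,X)$. The deviations are independent of $X$, and their law does not involve $(\theta,h)$. Given $(\theta,h,O)$ and the past, $X$ has the law $p_{h_{\mathcal U}}$ of Lemma~\ref{lem:key}, with $a=\mu\sqrt b$ and signs $s_{\mathcal U}$.

Define a reference process that depends on $h$ but not on $\theta$. In each window it draws $O$ as above with $\mu$ replaced by $0$, draws $X$ from the law $\nu$ of Lemma~\ref{lem:key} with $a=\mu\sqrt b$, and applies the same update. Let $\Delta_k$ be the divergence between the true and the reference law of $M_k$ given $(\theta,h,M_{k-1})$, averaged under the true process. By data processing and the chain rule, $\Delta_k$ is at most the divergence of $O$ plus the conditional divergence of $M_k$ given $O$.

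First consider $O$. The indicators and the deviations have the same law in both processes. An entry has at most $b\rho$ bursts in expectation, and each contributes at most $8(2\mu/\rho)^2/K^2$. The expected number of steps at which it is exposed but does not burst is at most $b(b-1)\rho$, and each contributes at most $\mu^2/2$. The divergence of $O$ is thus at most
\begin{equation}\label{eq:O}
b\mu^2d^2\Big(\frac{32}{\rho K^2}+\frac{\rho(b-1)}2\Big).
\end{equation}

Now consider $M_k$. Given $\theta$, the keys and the data of this window are independent across entries. An entry with $h_e<1$ is unexposed with probability $(1-\rho)^b$, which cancels the tilt in \eqref{eq:tilt}. Hence, \emph{given $(\theta,O)$, the vector $h_{\mathcal U}$ is exactly standard Gaussian}. Let $\lambda$ be its law given $(\theta,O,M_{k-1})$. Then
\[
\E\,\KL(\lambda\|\cN_{|\mathcal U|})=I(h_{\mathcal U};M_{k-1}\mid\theta,O)\le S\log2 .
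\]
Apply Lemma~\ref{lem:key}, given $(\theta,O,M_{k-1})$, to the map $X\mapsto M_k$. The conditional divergence of $M_k$ is at most $4b\mu^2S\log2\le3b\mu^2S$ on average. Together with \eqref{eq:O}, this gives $\Delta_k\le b\mu^2\Gamma$.

\medskip\noindent\textbf{Step 4: conclusion.} Let $\mathbf M$ be the sequence of all states. The key $h$ is independent of $\theta$, and the reference process does not involve $\theta$. The chain rule over the $T/b$ windows therefore gives
\[
I(\theta;\mathbf M)\le I(\theta;\mathbf M\mid h)\le\sum_k\Delta_k\le T\mu^2\Gamma\le\frac{rd}{100}.
\]
Let $\hat\theta_{i,l}$ be the sign of $\sum_{j:\pi(j)=l}(\widehat W-W^\circ)_{ij}$, with ties broken arbitrarily. By Hoeffding's inequality, a Hamming ball of radius $rd/4$ has uniform measure at most $e^{-rd/8}$. Fano's inequality then gives
\[
\Pr\{\hat\theta\text{ has at most }rd/4\text{ errors}\}\le\frac{rd/100+\log2}{rd/8}\le0.1 .
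\]
Each wrong sign contributes at least $\mu^2d/(2r)$ to $\|\widehat W-\Ws\|_F^2$. So the squared error is at least $\mu^2d^2/8$ with probability at least $0.9$. This holds for every seed, and hence for a random seed.

With probability at least $0.8$, this event occurs and the instance lies in $\cD$. Some instance in $\cD$ therefore satisfies \eqref{eq:lower} with probability at least $0.8$. \qed

\medskip\noindent\textbf{Discussion.} In the first statement the hard noise is mild. Each entry is Gaussian or a mixture of two Gaussians, has kurtosis bounded by an absolute constant, and is within total variation $O(\mu)$ of a symmetric law. An asymmetry that vanishes as $T$ grows is thus enough to destroy the guarantee of rule (C).

\subsection{Proof of Theorem~\ref{thm:upper}}

\textbf{Schedule.} Let $J$ be the least integer with $0.99^J\le1/(d^2K)$. Use $\lfloor T/4\rfloor$ gradients in each step of the warm start. Then run $J$ rounds, with
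\[
n_j=\lfloor0.99^{J-j}\,T/400\rfloor\quad(1\le j\le J),\qquad n_0=\lceil CJd^2K^4\rceil .
\]
We have $\sum_{j\ge1}n_j\le T/4$ and $n_j\ge cT/(d^2K)$. The estimates $\hat v$ use at most $Jd^2n_0\le T/4$ gradients. Write $D_j=BA-\Ws$ after round $j$. By Lemma~\ref{lem:warm}, $\|D_0\|_F\le Cd^2K/\sqrt T$ with probability at least $0.98$.

\medskip\noindent\textbf{The gradient estimate.} Fix a small absolute constant $c_0\le\frac12$. Consider round $j$, and suppose that $D=D_{j-1}$ satisfies $\|D\|_F\le c_0$. For an entry $e$ with noise variance $\sigma_e^2$, the estimate $\hat v_e$ has mean $\sigma_e^2+D_e^2$ and variance at most $(K+1)^4/n_0$. Call the round \emph{regular} if $\|D\|_F\le c_0$ and all its estimates, if any, are within $\frac12$ of their means. By Chebyshev's inequality, the probability that some round has $\|D\|_F\le c_0$ but is not regular is at most $0.02$.

In a regular round, condition on the past and on the estimates. We claim that
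\begin{equation}\label{eq:form}
\widehat G=\omega\odot D+N_j,\qquad\omega\in[0,1]^{d\times d},\qquad\omega\ge\tfrac12\text{ on }\Omega,
\end{equation}
where $N_j$ has independent centered entries of variance at most $\tau/n_j$.

This is immediate for (P) and for the weights $\mathbf 1_\Omega$. For (A) and (B), regularity gives $\hat v_e\le\frac74$ on $\Omega$, and $\sigma_e^2\le\hat v_e+\frac12$ everywhere. So under (A), $\omega_e^2\sigma_e^2\le\frac32$. Under (B), the variance is at most $\frac52/\lfloor n_j/q\rfloor\le5q/n_j$. For (C), symmetry gives $\E\clip_2(-\Xi_e)=0$, and therefore
\[
\E\clip_2(D_e-\Xi_e)=\omega_eD_e,\qquad\omega_e=\int_0^1\Pr\{|uD_e-\Xi_e|<2\}\,du .
\]
On $\Omega$, Chebyshev's inequality gives $\omega_e\ge\Pr\{|\Xi_e|<\frac32\}\ge\frac59$. A clipped entry has variance at most $4$. This proves \eqref{eq:form}. In rounds that are not regular, define $N_j=0$.

\medskip\noindent\textbf{Contraction.} Let $W=BA$. For the test factors $(B,A)$, the matrix $P$ of Lemma~\ref{lem:lin} is
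\[
P=WV(U^\top WV)^{-1}=U+O(\|D\|_F),
\]
and likewise $Q=V+O(\|D\|_F)$. Since $W=P(U^\top WV)Q^\top$, we also have
\[
D-\Pi D=(P-U)(U^\top WV)(Q-V)^\top=O(\|D\|_F^2).
\]
Suppose that $\|N_j\|_F\le c_0$. Lemma~\ref{lem:lin}, with $E=(1-\omega)\odot D-N_j$, gives
\[
D_j=\Pi\big((1-\omega)\odot\Pi D\big)-\Pi N_j+O(\|D\|_F^2+\|N_j\|_F^2).
\]
By \eqref{eq:spread} and \eqref{eq:form}, the self-adjoint map $X\mapsto\Pi((1-\omega)\odot X)$ on $\cT$ has spectrum in $[0,0.98]$. For $c_0$ small enough, it follows that
\begin{equation}\label{eq:rec}
\|D_j\|_F\le0.99\,\|D_{j-1}\|_F+\xi_j,\qquad\xi_j:=\|\Pi N_j\|_F+C\|N_j\|_F^2\le2\|N_j\|_F .
\end{equation}

\medskip\noindent\textbf{Summation.} We have $\E\|N_j\|_F^2\le d^2\tau/n_j$ and $\E\|\Pi N_j\|_F^2\le2rd\tau/n_j$. Since $T\ge(dK)^C$, with probability at least $0.98$ all $\|N_j\|_F$ are at most $c_0/200$. On the three events found so far, induction with \eqref{eq:rec} shows that every round is regular. Hence
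\[
\|D_J\|_F\le\frac C{\sqrt T}+\sum_{j=1}^J0.99^{J-j}\xi_j .
\]
Again because $T\ge(dK)^C$,
\[
\E\xi_j\le C\sqrt{rd\tau/n_j}\le C\,0.99^{-(J-j)/2}\sqrt{rd\tau/T}.
\]
So the sum has expectation at most $C\sqrt{rd\tau/T}$. By Markov's inequality, it is at most $50$ times this value with probability at least $0.98$. The four failure probabilities add up to $0.08$. \qed

\subsection{Proof of Theorem~\ref{thm:kron}}

Let $m=\lfloor\varepsilon T/3\rfloor$. Use $m$ gradients in each step of the warm start. Then run a single round, with $m$ steps of \eqref{eq:dual} at $\gamma=T^{-2/3}$, and use the remaining $n$ gradients for $\widehat G$. Below, $\Lambda$ denotes a quantity bounded by a fixed power of $dK/\varepsilon$.

By Lemma~\ref{lem:warm}, the warm start $W$ has $D=W-\Ws=O(\Lambda T^{-1/2})$ with probability at least $1-\varepsilon/5$. Condition on such a $W$. By Theorem~\ref{thm:inv}, we may analyze the factorization
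\[
B=WV(U^\top WV)^{-1}=U+O(\|D\|_F),\qquad A=U^\top W=\Sigma V^\top+O(\|D\|_F).
\]

\medskip\noindent\textbf{The test factors.} Put $H=\E GG^\top=(\tr R)L+DD^\top\succeq I$ and $\beta=d^2(K+1)^2$. Minkowski's inequality gives $\E\|G\|_F^4\le\beta^2$, so $\|H\|\le\beta$. Let $B^\circ=H^{-1}B$, and let $u_t=\E\|\tilde B-B^\circ\|_F^2$ after $t$ steps of \eqref{eq:dual}. One step maps $\tilde B-B^\circ$ to
\[
(I-\gamma H)(\tilde B-B^\circ)-\gamma(GG^\top-H)\tilde B,
\]
and the second term is centered given the past. Since $\gamma\le1/(4\beta^2)$,
\[
u_{t+1}\le(1-\gamma)^2u_t+2\gamma^2\beta^2\big(u_t+\|B^\circ\|_F^2\big)\le(1-\gamma)u_t+2\gamma^2\beta^2\|B^\circ\|_F^2 .
\]
Therefore $u_m\le(e^{-\gamma m}+2\gamma\beta^2)\|B^\circ\|_F^2\le\Lambda T^{-2/3}$. With probability at least $1-\varepsilon/5$,
\[
\tilde B=(\tr R)^{-1}L^{-1}U+O(\Lambda T^{-1/3}).
\]
The same argument gives $\tilde A^\top=(\tr L)^{-1}R^{-1}V\Sigma+O(\Lambda T^{-1/3})$, with the same probability.

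We have $L,R\succeq I$ and $\tr L\,\tr R=\E\|\Xi\|_F^2\le d^2K^2$. So the inverses of $U^\top\tilde B$, $V^\top\tilde A^\top$ and $A\tilde A^\top$ have norm at most $\Lambda$. Consequently $P=P_\star+O(\Lambda T^{-1/3})$ and $Q=Q_\star+O(\Lambda T^{-1/3})$, and both have norm at most $\Lambda$.

\medskip\noindent\textbf{The final step.} Here $E=W-\widehat G-\Ws=\bar\Xi$, which is $O(\Lambda T^{-1/2})$ with probability at least $1-\varepsilon/5$. Lemma~\ref{lem:lin} gives
\[
\widehat W-\Ws=\Pi_\star\bar\Xi+O(\Lambda T^{-5/6}).
\]
The remainder is at most $\varepsilon/(2\sqrt T)$ when $T\ge(dK/\varepsilon)^C$.

To prove \eqref{eq:cr}, put $\Pi_L=UP_\star^\top$ and $\Pi_R=Q_\star V^\top$. Then
\[
\Pi_\star\Xi=\Pi_L\Xi+(I-\Pi_L)\Xi\Pi_R,\qquad\Pi_LL=\Pi_LL\Pi_L^\top=U(U^\top L^{-1}U)^{-1}U^\top .
\]
The second identity shows that the two summands are uncorrelated. Their expected squared norms are $\ell_U\tr R$ and $(\tr L-\ell_U)\ell_V$. \qed

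\subsection{Finite Precision}\label{app:bits}

It remains to count bits in Theorems~\ref{thm:upper} and~\ref{thm:kron}. By Theorem~\ref{thm:inv}, we may make the columns of $B$ orthonormal before each round. The fourth-moment bound shows that $\|\Xi_t\|_F\le T^{1/3}/2$ for all $t\le T$, except with probability $Cd^4K^4T^{-1/3}$. This fits in the unused failure probability of both proofs.

On this event and those used above, all stored numbers and all computed inverses are bounded by a fixed power of $T$. Every accumulator is either a running sum or the recursion \eqref{eq:dual}. The latter does not expand errors, because $\gamma\|G_t\|^2\le1$.

Round every stored number to a multiple of $T^{-C}$, with $C$ large. Given its input and its weights, the output of the warm start or of a round then changes by at most $T^{-2}$. The estimates $\hat v_e$ change by at most $T^{-2}$ as well. These errors are absorbed by the Chebyshev bound for regularity, by \eqref{eq:rec}, and by the remainder in Theorem~\ref{thm:kron}.

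So $O(\log T)$ bits per number suffice. In particular, rule (B) uses at most $S/2+O(rd\log T)\le S$ bits.

\end{document}
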